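# A Direct Randomized Algorithm for the Online Weighted Set Multi-cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the *weighted set multi-cover problem* has $n$ elements and $m$ sets of positive cost, and each element $e$ must lie in at least $r_e$ distinct chosen sets. For the online version, Chen, Li, Qi, Liu and Tang obtained the competitive ratio $8(1+\ln m)\ln n$ by rounding a primal-dual fractional solution.

In this paper, we give a short proof of their theorem that uses no linear program. Our algorithm raises the probabilities of choosing the sets until the new element is likely to be covered, and one application of Markov's inequality lets us charge the cost to the optimal sets. For $n\ge 2$ and an oblivious adversary, the competitive ratio is at most $4(1+\ln m)\ln n$. The output is always feasible, provided that the instance is.

## 1 Introduction

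In the *weighted set multi-cover* problem, $\mathcal U$ is a set of $n$ elements and $\mathcal S$ is a family of $m$ subsets of $\mathcal U$. A set $S$ costs $c(S)>0$ and can be chosen at most once. An element $e$ has an integer requirement $r_e\ge1$ and belongs to at least $r_e$ members of $\mathcal S$. We look for a cheapest subfamily in which every element $e$ belongs to at least $r_e$ sets. The case where all requirements are 1 is the set cover problem.

In the *online* problem, some of the elements arrive one at a time, each at most once. The requirement of an element must be met before the next one arrives, and a chosen set is never discarded. Our algorithm needs to know only $n$ and $m$ in advance. It may learn $r_e$, the sets containing $e$ and their costs when $e$ arrives.

Let $OPT$ be the least cost of a subfamily that meets the requirements of all the arriving elements. A randomized algorithm has *competitive ratio* $\rho$ if its expected cost is at most $\rho\cdot OPT$ on every fixed input sequence. Thus the adversary is oblivious, as in [5]. We assume throughout that $n\ge2$. (For $n=1$ the factor $\ln n$ vanishes, and choosing the $r_e$ cheapest sets containing $e$ is optimal.)

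Alon et al. [1] give an $O(\log m\log n)$-competitive algorithm for online set cover. Buchbinder and Naor [4] treat this problem and many others by the primal-dual method. Kesselheim et al. give proofs without duality for online set cover, through a reduction to budgeted coverage [7], and for its fractional version, through the minimax theorem and martingales [8].

Online multi-cover problems are studied by Alon, Azar and Gutner [2] and by Kuhnle et al. [9]. Three works are closest to ours.

- Berman and DasGupta [3] obtain the ratio $\log_2 f\,\ln d$ plus lower-order terms, where $f$ is the largest number of sets containing an element and $d$ is the largest set size. Their leading constant is better than ours. They prove the bound for equal requirements and note that the analysis can be adapted to repeated elements. The proof uses three kinds of accounts, a division into heavy and light sets, a bound on a randomly stopped potential, and tail estimates for Poisson trials.
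- Gupta and Nagarajan [6] treat general covering integer programs, and their result gives the ratio $O(\log f\log d)$ here. They use knapsack cover inequalities, dual variables that both rise and fall, and rounding with alterations.
- Chen et al. [5] obtain the ratio $8(1+\ln m)\ln n$. They assume $\max_e r_e=O(n)$, and their output is feasible with probability $1-O(1/n^2)$. They bound a fractional solution by means of a dual solution and three complementary slackness conditions, and then analyze a rounding procedure.

In this paper, we prove the theorem of [5] with half the constant, with no bound on the requirements, and with an output that is always feasible. Most of the ingredients are known. The update rule is a continuous form of those in [3,4]. Charging the cost to the logarithmic growth of the optimal sets follows [1,3], and [3] also combines this charge with a lower-tail estimate. One random threshold per set, followed by a repair step, is used in [6].

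What we add is the stopping rule, which we have not seen in earlier work: *raise the probabilities until the new element fails with probability at most $1/n$*. Under this rule there is no fractional covering constraint to maintain, and no need to prove that a rounding is likely to succeed. The probabilities also evolve deterministically, so the conditioning and the accounts of [3] are not needed. What is left is inequality (1) below.

## 2 A Deterministic Algorithm for the Selection Probabilities

In this section, we compute a probability $p_S$ for each set $S$. Given $p\in[0,1]^{\mathcal S}$, let the $X_S$ be independent 0–1 random variables with $\Pr(X_S=1)=p_S$. The *failure probability* of an element $e$ is

$$q_e(p)=\Pr\Big(\sum_{S:\,e\in S}X_S<r_e\Big).$$

This is a polynomial in $p$, so Algorithm 2.1 makes no random choices. The time $t$ advances only inside its while loop.

> 1: Initially, $p_S=0$ for all $S\in\mathcal S$.
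>
> 2: When $e$ arrives, **while** $q_e(p)>1/n$:
>
> 3: &emsp; Let $\mathcal A=\{S: e\in S,\ p_S<1\}$ be the family of *active* sets.
>
> 4: &emsp; For all $S\in\mathcal A$, raise $p_S$ continuously at the rate $\dfrac{dp_S}{dt}=\dfrac{p_S+1/m}{c(S)}$.

**Algorithm 2.1:** Computing the selection probabilities online.

**Theorem 1.** *Let $n\ge2$. Every while loop of Algorithm 2.1 ends, and the final probabilities satisfy*

$$\sum_{S\in\mathcal S}c(S)\,p_S\le(1+2\ln n)\ln(1+m)\cdot OPT.$$

*Proof.* Fix an optimal solution $\mathcal O$, and let $k=k(t)=|\mathcal A\cap\mathcal O|$ be the number of its sets that are active at time $t$. We need two claims.

(a) Each set $S$ is active for a total time of at most $c(S)\ln(1+m)$.

(b) While a loop is running, $k\ge1$ and $\sum_{S\in\mathcal A}p_S\le2k\ln n$.

For (a), a set that has been active for a total time $\tau$ has $p_S=(\exp(\tau/c(S))-1)/m$. This reaches 1 at $\tau=c(S)\ln(1+m)$. It follows also that the loop for $e$ ends, since $q_e(p)=0$ once all the sets containing $e$ have $p_S=1$.

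For (b), let $e$ be the current element and put $X=\sum_{S\in\mathcal A}X_S$. At least $r_e$ sets of $\mathcal O$ contain $e$, and all but $k$ of them are inactive, that is, have $p_S=1$. Hence $e$ can fail only if $X\le k-1$. Since $q_e(p)>0$, this gives $k\ge1$. Now apply Markov's inequality to $2^{-X}$, as in the proof of the Chernoff bound:

$$\frac1n<\Pr(X\le k-1)\le E\big[2^{\,k-1-X}\big]=2^{k-1}\prod_{S\in\mathcal A}\Big(1-\frac{p_S}{2}\Big)\le n^{k-1}\exp\Big(-\frac12\sum_{S\in\mathcal A}p_S\Big).\tag{1}$$

Taking logarithms proves (b).

By (b) and $|\mathcal A|\le m$,

$$\frac{d}{dt}\sum_{S\in\mathcal S}c(S)\,p_S=\sum_{S\in\mathcal A}\Big(p_S+\frac1m\Big)\le2k\ln n+1\le(1+2\ln n)\,k.\tag{2}$$

Finally, $\int k\,dt$ is the sum of the active times of the sets of $\mathcal O$. By (a), it is at most $\ln(1+m)\cdot OPT$. Integrating (2) proves the theorem. □

## 3 Randomized Algorithm for the Online Problem

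In this section, we choose the sets with the probabilities just computed, and repair the rare failures.

> 1: Let $\mathcal C=\emptyset$. For each $S\in\mathcal S$, draw $\theta_S$ independently and uniformly from $(0,1]$.
>
> 2: When $e$ arrives, update $p$ by Algorithm 2.1, and then:
>
> 3: &emsp; Add to $\mathcal C$ every set $S$ with $\theta_S\le p_S$.
>
> 4: &emsp; If fewer than $r_e$ sets of $\mathcal C$ contain $e$, take the $r_e$ cheapest sets of $\mathcal S$ that contain $e$, and add those not yet in $\mathcal C$.

**Algorithm 3.1:** Choosing the cover $\mathcal C$ online.

**Theorem 2.** *Let $n\ge2$. Algorithm 3.1 always meets the requirement of each arriving element. Against an oblivious adversary, its competitive ratio is at most*

$$1+(1+2\ln n)\ln(1+m)\le4(1+\ln m)\ln n.$$

*In particular, it is $8(1+\ln m)\ln n$-competitive.*

*Proof.* Feasibility is ensured by line 4. For the cost, note that $p$ depends only on the input and not on the thresholds.

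First, consider line 3. Since $p_S$ never decreases, this line adds $S$ only if $\theta_S$ is at most the final value of $p_S$. Its expected total cost is therefore at most $\sum_S c(S)p_S$, which Theorem 1 bounds by $(1+2\ln n)\ln(1+m)\cdot OPT$.

Second, consider line 4 for an element $e$, and let $p$ be the current vector. The events $\theta_S\le p_S$ are independent and have probabilities $p_S$. So a repair is needed with probability at most $q_e(p)$, which is at most $1/n$ by the stopping rule. A repair costs at most $OPT$, because an optimal solution also pays for $r_e$ sets containing $e$. At most $n$ elements arrive, so the expected total cost of line 4 is at most $OPT$.

Adding the two costs gives the first bound. Since $1\le1.5\ln n$ and $\ln(1+m)\le0.7+\ln m$, that bound is at most $(3.95+3.5\ln m)\ln n\le 4(1+\ln m)\ln n$. □

The following remarks are not needed for Theorem 2.

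*Remark 1 (the fractional optimum).* The duality argument of [5] compares the cost with the fractional optimum, and our bound holds for that benchmark too. Let $x\in[0,1]^{\mathcal S}$ satisfy $\sum_{S:e\in S}x_S\ge r_e$ for every arriving $e$. In the proof of Theorem 1, take instead $k=r_e-|\{S:e\in S,\ p_S=1\}|$. Failure still implies $X\le k-1$, so (b) and (2) hold. Moreover $k\le\sum_{S\in\mathcal A}x_S$, so (a) gives $\int k\,dt\le\ln(1+m)\sum_S c(S)x_S$. The $r_e$ cheapest sets containing $e$ cost at most $\sum_S c(S)x_S$, which bounds each repair.

*Remark 2 (implementation).* The value $q_e(p)$ is the sum of the coefficients of $z^0,\dots,z^{r_e-1}$ in $\prod_{S:e\in S}(1-p_S+p_Sz)$, so it takes $O(m^2)$ arithmetic operations to compute. It is continuous and nonincreasing in $t$, so the stopping time can be located by bisection. The exact time is not needed: a loop that has started may stop whenever $1/n^2\le q_e(p)\le1/n$. Then (b) holds with $4k\ln n$ in place of $2k\ln n$, and the ratio is still at most $8(1+\ln m)\ln n$.

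## 4 Conclusion

We have given a self-contained proof that online weighted set multi-cover with $n\ge2$ elements has a $4(1+\ln m)\ln n$-competitive randomized algorithm against an oblivious adversary. The proof rests on one observation: as long as an element fails with probability more than $1/n$, the total probability of its active sets is at most $2\ln n$ times the number of active optimal sets. Our argument does not address the question, raised in [5], of designing deterministic algorithms for this problem.
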